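\documentclass[11pt]{article}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\Win}{\operatorname{Win}}
\newcommand{\TSTm}{TST^{\mathrm m}_\theta}

\title{Reactive Planning for Signal Temporal Logic:\\ A Corrected Soundness Theorem with a Simple Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that replans whenever its environment interrupts it must remain correct under infinitely many interruptions. Lindemann, Pappas, and Dimarogonas state such a guarantee for reactive signal interval temporal logic, assuming instantaneous events that are separated in time and a library of feedback control laws. We first show that their theorem is false as printed. Second, we prove it for the same specifications and systems, with plans chosen by rank and with two corrections to the underlying game, neither of which can be dropped. The game must begin by predicting satisfaction, and it may wait forever only in sets in which the system can be kept. The proof is one induction along the closed loop and needs no emptiness check, graph search, or timing of infinite plans. Third, the same argument proves their satisfiability test under the first correction, and it covers a less restrictive game whenever the control laws can be chained.
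\end{abstract}

\section{Introduction}
\label{sec:intro}

\emph{Signal temporal logic} (STL) describes timed requirements on continuous signals \cite{MN}. Lindemann, Pappas, and Dimarogonas \cite{LPD} extend it by risk predicates and by propositions that the environment controls, so that one can demand, e.g., ``return to the base within $3$ sec of every alarm''. They translate the specification into a timed signal transducer and solve a B\"uchi game on its region automaton. The system then follows an accepting path in the winning set, and a new path is computed after each event.

Their main result \cite[Thm.~4]{LPD} asserts that this closed loop satisfies the specification.\footnote{All references to \cite{LPD}, including our counterexamples, concern its arXiv version.} However, the correctness of each single plan says little about an execution in which every plan is abandoned. Moreover, the printed hypothesis holds for some tasks that no controller can achieve. The statement therefore has to be corrected before it can be proved.

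\subsection{Related Work}

The proof in \cite{LPD} is brief, but it rests on Corollary~3, Theorem~2, Theorem~1, and Lemma~1 of that paper. Its plans come from a nested depth first search and a separate computation of timings, as in the nonreactive method of \cite{LD}. It argues that a new plan always exists and does not show that the resulting run is accepting. We know of no other proof of the theorem.

Our tools are not new. Winning a B\"uchi game by decreasing a rank is classical \cite{McN,Tho}, and timed games were solved on clock regions in \cite{MPS}. Rounds in which a proposed delay may be cut short by the opponent appear in \cite{dA}. That a strategy must make progress, besides staying in the winning set, is central to \cite{ANS}. The closest work in spirit is \cite{NEDSJ}, where a winning strategy for an untimed specification selects feedback laws under external context switches; see also \cite{KNSS}. A receding horizon method for event-based STL is given in \cite{HK}.

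\subsection{Contributions}

Our \emph{first contribution} consists of scalar counterexamples to \cite[Thms.~2 and~4]{LPD}. Our \emph{second contribution} is a direct proof that a rank-decreasing strategy generates an accepting run whenever its steps can be executed by the system (Theorem~\ref{thm:run}). The controller plans only up to its next transition. An event is then one more rank-decreasing step, so that initial planning and replanning need no separate analysis. Our \emph{third contribution} is to deduce \cite[Thm.~4]{LPD} for these plans after two deletions [C1] and [C2] from the game (Theorem~\ref{thm:main}), and \cite[Thm.~2]{LPD} after [C1] alone (Theorem~\ref{thm:sat}). We add no restriction on the formula, the dynamics, or the number of events. The only results that we import are the two constructions in whose terms the theorems are stated, namely the transducer of \cite{FMNP} and the regions of \cite{AD}.

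\textbf{Structure.} Section~\ref{sec:prelim} recalls the setting and gives the counterexamples. Section~\ref{sec:rank} contains the rank argument, which Section~\ref{sec:sound} applies to the theorems of \cite{LPD}. Sections~\ref{sec:complexity} and~\ref{sec:conclusion} discuss limitations and conclude.

\section{Preliminaries and Problem Formulation}
\label{sec:prelim}

\subsection{Reactive Signal Interval Temporal Logic}

Consider the system
\begin{align}\label{eq:sys}
\dot\x=f(\x)+g(\x)\boldsymbol u,\qquad \x(0)=\x_0\in\R^n.
\end{align}
Whenever a control law is said to keep \eqref{eq:sys} in a set over some interval, this includes existence of the solution there. A signal $\s$ records the truth values of finitely many uncontrollable propositions, and $\s^\bot$ is the value at which all of them are false. Every other value is an \emph{event}. We call $\s$ \emph{admissible} if its events are instantaneous and separated by a known time $\zeta>0$ \cite[Assumption~2]{LPD}. A bounded interval then contains only finitely many events.

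Formulas are given by
\begin{align*}
\theta::=\top\mid\mu\mid\neg\theta\mid\theta'\wedge\theta''\mid\theta'U_I\theta''\mid\theta'\underline U_I\theta'',
\end{align*}
where $\mu$ is a predicate or an uncontrollable proposition and $I\subseteq\R_{\ge0}$ is a nonsingular interval with rational or infinite endpoints. The formula $\theta'U_I\theta''$ holds at $t$ if $\theta''$ holds at some $t''\in t+I$ and $\theta'$ holds strictly between $t$ and $t''$. For $\underline U_I$, take $t''\in t-I$ with $t''\ge0$. Let $F_I\theta:=\top U_I\theta$ and $G_I\theta:=\neg F_I\neg\theta$, and write $(\x,\s)\models\theta$ if $\theta$ holds at time $0$.

For us a predicate is just a subset of $\R^n$, which includes both the deterministic and the risk predicates of \cite{LPD}. A \emph{cell} is a maximal subset of $\R^n$ on which all predicates have constant truth value.

\subsection{From Formulas to Timed Signal Transducers}

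\begin{definition}[Transducer]\label{def:tst}
A transducer has finitely many locations, transitions, and clocks, a separate initial location $\ell_0$ that no transition enters, and acceptance sets $A_1,\dots,A_k$ of locations and transitions, $k\ge1$. Each location $\ell\ne\ell_0$ has a nonempty set $X_\ell\subseteq\R^n$ and a convex clock invariant $\iota(\ell)$. Each transition $\delta$ has a guard, a clock reset, a set $X_\delta\subseteq\R^n$, and one value of $\s$ that it reads. It is \emph{nominal} if it reads $\s^\bot$.
\end{definition}

The clock vector $\cc$ starts at zero and grows at unit rate. Guards and invariants compare clocks with rational constants. A \emph{run} over $(\x,\s)$ starts in $\ell_0$ and takes consecutive transitions at times $0=T_0<T_1<\cdots$, which are finite in number or tend to infinity. When it takes $\delta$, the guard holds, $\x\in X_\delta$, and $\s$ has the value that $\delta$ reads. On the open interval that it then spends in a location $\ell$, the invariant $\iota(\ell)$ holds, $\x\in X_\ell$, and $\s=\s^\bot$. The run is \emph{accepting} if it visits every $A_i$ at arbitrarily large times.\footnote{In \cite{LPD}, a location counts if it is occupied for an unbounded duration. This makes no difference for the transducers used there. Each $A_i$ excludes just one location of one until component, and under either definition a run fails $A_i$ exactly when that component eventually rests there forever.}

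\begin{fact}[{\cite[Thm.~6.7]{FMNP}}]\label{fact:tst}
The construction of \cite{FMNP} gives, for each formula $\theta$, a transducer whose initial transitions are marked $y$ or $\neg y$. If an accepting run over $(\x,\s)$ starts with a transition marked $y$, then $(\x,\s)\models\theta$.
\end{fact}

In \cite[Algorithm~3, lines 1--6]{LPD}, this transducer is combined with a monitor for admissibility. Transitions are then split, locations and transitions are deleted, and clocks and guards are added. None of this creates new behavior, so Fact~\ref{fact:tst} also holds for the result, denoted by $\TSTm$. We need four properties, each of which restates a step of that construction.
\begin{enumerate}
\item[(P1)] Every initial transition $\delta$ with target $\ell'$ satisfies $\x_0\in X_\delta\cap X_{\ell'}$ (operation [O4]).
\item[(P2)] No nominal transition is enabled at the clock value left by a preceding transition, and nominal transitions occur at least $\epsilon>0$ apart (the $\epsilon$-guard against Zeno behavior).
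\item[(P3)] Each $X_\delta$ is a cell and each $X_\ell$ is a union of cells (the splitting before [O3]).
\item[(P4)] Suppose that a nominal transition $\delta$ out of $\ell\neq\ell_0$ can be enabled after a positive delay. Then there is $\tilde\tau>0$ such that, from every point of $X_\ell$, some control law keeps \eqref{eq:sys} in $X_\ell$ on $[0,\tilde\tau)$ and brings it to $X_\delta$ at time $\tilde\tau$ (operations [O3] and [O5] with \cite[Def.~8]{LPD}).
\end{enumerate}

\subsection{The Region Game}

\begin{fact}[{\cite[Sec.~4]{AD}}]\label{fact:reg}
The clock space has a finite partition into \emph{regions} such that guards and invariants are unions of regions and resets map regions into regions. Each region $\alpha$ has a successor $\alpha^+$ such that, for every $\cc\in\alpha$, the ray $\cc+t$, $t\ge0$, passes through $\alpha,\alpha^+,\alpha^{++},\dots$ in this order. Regions that it meets for one instant alternate with \emph{open} regions, in which time elapses, until it enters a final open region $\alpha_\infty=\alpha_\infty^+$.
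\end{fact}

The \emph{region graph}, called $\overline{RA}_C$ in \cite{LPD}, has vertices $q=(\ell,\alpha,i)$ with $i\in\{1,\dots,k\}$ and initial vertex $q_0=(\ell_0,\{\boldsymbol 0\},1)$. Each transition out of $\ell$ whose guard holds on $\alpha$ gives an edge to its target location and the reset region. If $\ell\ne\ell_0$ and $\iota(\ell)$ holds on whichever of $\alpha,\alpha^+$ is open, there is also a \emph{time edge} to $(\ell,\alpha^+)$, which counts as nominal. Along each edge, the counter $i$ advances cyclically if $\ell\in A_i$ and is otherwise unchanged. Let $\mathcal A$ be the set of vertices with $i=1$ and $\ell\in A_1$. A path that visits $\mathcal A$ infinitely often cycles the counter forever, and hence visits every $A_i$ infinitely often.

For an edge $a$, let $X_a:=X_\delta$ if it comes from $\delta$ and $X_a:=X_\ell$ if it is a time edge. Let $X'_a$ be the set of its target location, and let $X_{\ell_0}$ be the cell of $\x_0$. Let $E(q)$ be any set of events that contains those an admissible signal can produce when a run has reached the location and region of $q$. One may take all events, as printed in \cite{LPD}, or use the monitor to take $E(q)=\emptyset$ less than $\zeta$ after an event. With $\ell$ denoting the location of $q$, the predecessor operator of \cite[Sec.~5.2]{LPD} is
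\begin{align*}
\hat\pi(H):=\{q\mid{}&\text{for each }e\in E(q)\cup\{\s^\bot\}\text{, some edge $a$ from $q$ into $H$}\\
&\text{reads $e$ and satisfies }X_\ell\subseteq X_a\cap X'_a\}.
\end{align*}
For a monotone operator $\pi$, \cite[Algorithm~2]{LPD} returns the largest set $W=:\Win(\pi)$ with
\begin{align}\label{eq:fix}
W=\bigcup_{j\ge0}H_j,\qquad H_0:=\emptyset,\qquad H_{j+1}:=\pi(H_j)\cup\big(\mathcal A\cap\pi(W)\big).
\end{align}

\begin{remark}
We have fixed some points that \cite{LPD} leaves open or misprints. These are the labels of time edges and of $\ell_0$, the step of the counter, and the second $\not\models$ in [O4], which we read as $\models$. Events are read by transitions only. Initial transitions are exempt from [O3], [O5], and the $\epsilon$-guard, since no run could start otherwise. The final region is its own successor, as the plans in \cite[Sec.~7]{LPD} require. Convexity of invariants is no restriction here, since the construction yields conjunctions of bounds on single clocks.
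\end{remark}

\subsection{Problem Definition}

The hypothesis of \cite[Thm.~4]{LPD} is that $q_0\in\Win(\hat\pi)$ and that some edge out of $q_0$ is marked $y$. Its conclusion is that planning and replanning along accepting paths in $\Win(\hat\pi)$ gives $(\x,\s)\models\theta$ for admissible $\s$. This fails for two reasons, even without uncontrollable propositions.

\begin{example}\label{ex:false}
Let $n=1$, $x_0=-1$, and $\mu=\{x\ge0\}$. The transducer for $F_{(0,\infty)}\mu$ has two locations with $X_\ell=\{x<0\}$ and trivial invariant. One promises that $\mu$ will hold and has an initial transition marked $y$. The other predicts that $\mu$ will never hold, is accepting, and has an initial transition marked $\neg y$. Both survive the operations of \cite{LPD}. Entering the second location and taking time edges forever shows that $q_0\in\Win(\hat\pi)$, whatever the dynamics are.
\begin{enumerate}
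\item[(a)] Let $\dot x=0$ and $\theta=F_{(0,\infty)}\mu$. The hypothesis holds, but the only trajectory violates $\theta$. The edge marked $y$ is not the edge that wins.
\item[(b)] Let $\dot x=1$ and $\theta=\neg F_{(0,\infty)}\mu$. Negation exchanges the marks, so the winning edge is now marked $y$. The only trajectory again violates $\theta$. The game waits forever in a set that the system must leave.
\end{enumerate}
\end{example}

We therefore perform two operations before solving the game.
\begin{enumerate}
\item[{[C1]}] Delete the initial transitions marked $\neg y$.
\item[{[C2]}] Delete the time edges out of the vertices $(\ell,\alpha_\infty,i)$, unless from every point of $X_\ell$ some control law keeps \eqref{eq:sys} in $X_\ell$ forever.
\end{enumerate}
By Example~\ref{ex:false}, neither operation suffices without the other. Both express what the planner of \cite{LPD} presupposes, since it starts every plan with the mark $y$ and attaches a control law to every edge. The plan within the winning set cannot be left arbitrary either.

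\begin{example}\label{ex:plan}
Keep $x_0$ and $\mu$, and let $\dot x=u$. Add an uncontrollable proposition $\mu^{\rm uc}$, and put the $\epsilon$-guard on nominal transitions only, so that it blocks no event. The formula
\begin{align*}
\theta=G_{(0,\infty)}\neg\big(\mu^{\rm uc}\wedge\mu\wedge((\neg\mu)\,\underline U_{(0,\infty)}\top)\big)
\end{align*}
forbids an event at the instant at which $x$ arrives in $\mu$. Standing still is winning on either side of the boundary. Hence the plan that arrives at $0$ at some time $T$ and stays there lies in $\Win(\hat\pi)$. A single event at time $T$ defeats it.
\end{example}

A controller is \emph{nonanticipative} if its behavior on $[0,t]$ depends only on $\s$ restricted to $[0,t]$.

\begin{problem}\label{prob}
Assume that $q_0\in\Win(\hat\pi)$ after \textup{[C1]} and \textup{[C2]}. Select plans in $\Win(\hat\pi)$ nonanticipatively so that $(\x,\s)\models\theta$ for every admissible $\s$.
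\end{problem}

\section{Reactive Planning by Ranks}
\label{sec:rank}

In this section, we work on a subgraph of the region graph of any transducer with (P1) and (P2).

\subsection{Executable Region Graphs}

The next definition says that the system can follow the nominal edges. The set $D_\ell$ contains the points from which a stay in $\ell$ may begin. It can be larger than $X_\ell$, as when an open set is entered from its boundary.

\begin{definition}[Executability]\label{def:exec}
The graph is \emph{executable} if there are sets $D_\ell\supseteq X_\ell$ such that the following holds for each $\ell\ne\ell_0$ and from each point of $D_\ell$.
\begin{enumerate}
\item[\textup{(E1)}] Let a transition enter $\ell$ with clock value $\cc$, and let $\tau>0$. If a nominal transition $\delta$ from $\ell$ to $\ell'$ has an edge at the region of $\cc+\tau$, then some control law keeps \eqref{eq:sys} in $X_\ell$ on $(0,\tau)$ and brings it to $X_\delta\cap D_{\ell'}$ at time $\tau$.
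\item[\textup{(E2)}] If a time edge leaves some $(\ell,\alpha_\infty,i)$, then some control law keeps \eqref{eq:sys} in $X_\ell$ on $(0,\infty)$.
\end{enumerate}
\end{definition}

An event finds the system in $X_\ell$ or, if it coincides with a planned edge $a$ as in Example~\ref{ex:plan}, in $X_a$. Accordingly, define
\begin{align*}
\pi^*(H):=\{q\mid{}&\text{there is a nominal edge $a$ from $q$ into $H$ such that,}\\
&\text{for all $e\in E(q)$ and $\x\in X_\ell\cup X_a$,}\\
&\text{some edge $b$ from $q$ into $H$ reads $e$ and has }\x\in X_b\cap X'_b\}.
\end{align*}

\subsection{Reactive Plan Synthesis}

Let $\pi$ be monotone with $\pi(H)\subseteq\pi^*(H)$ for all $H$, and let $W:=\Win(\pi)$. The \emph{rank} $\rho(q)$ of $q\in W$ is the least $j$ with $q\in H_j$ in \eqref{eq:fix}. Put $N(q):=W$ if $q\in\mathcal A$ and $N(q):=H_{\rho(q)-1}$ otherwise. Call an edge from $q$ into $N(q)$ \emph{good}. A good edge stays in $W$ and lowers the rank unless it starts in $\mathcal A$. An infinite path of good edges thus returns to $\mathcal A$ infinitely often, so that
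\begin{align}\label{eq:good}
\text{every infinite path of good edges visits every $A_i$ infinitely often.}
\end{align}

By \eqref{eq:fix} and monotonicity, each $q\in W$ lies in $\pi(N(q))\subseteq\pi^*(N(q))$. We can therefore fix
\begin{itemize}
\item a good nominal edge $\sigma(q)$, and
\item for each $e\in E(q)$ and $\x\in X_\ell\cup X_{\sigma(q)}$, a good edge $b=\sigma(q,e,\x)$ that reads $e$ and has $\x\in X_b\cap X'_b$.
\end{itemize}
Algorithm~\ref{alg} follows these edges in rounds. Delays and control laws are selected by any rule fixed in advance.

\begin{algorithm}[ht]
\caption{Reactive planning by ranks.}\label{alg}
\begin{algorithmic}[1]
\State $T:=0$, $q:=q_0$, $\cc:=\boldsymbol 0$.
\Loop
\State \emph{Plan.} Follow $\sigma$ from $p_0:=q$ through $p_1,p_2,\dots$ while it selects time edges. If it selects a transition $\delta$ at $p_m$, choose $\tau\ge0$ with $\cc+\tau$ in the region of $p_m$. If it never does, let $\tau:=\infty$.
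\State \emph{Move.} If $\tau>0$, apply the control law from (E1) or, for $\tau=\infty$, from (E2). Stop at the first event in $(T,T+\tau]$, or at $T+\tau$ if there is none. Call this time $T+t$. If $t=\infty$, the round never ends.
\State \emph{Switch.} Let $p:=p_m$ if $t=\tau$, and otherwise let $p$ be the first $p_j$ whose region contains $\cc+t$. Let $e:=\s(T+t)$. Take the edge $\sigma(p)$ if $e=\s^\bot$ and the edge $\sigma(p,e,\x(T+t))$ otherwise.
\State Let $q$ be the target of this edge, let $\cc$ be $\cc+t$ after its reset, and let $T:=T+t$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:run}
Consider an executable subgraph of the region graph of a transducer with \textup{(P1)} and \textup{(P2)}. Let $\pi$ be monotone with $\pi(H)\subseteq\pi^*(H)$ for all $H$, and let $q_0\in\Win(\pi)$. Then, for every admissible $\s$, Algorithm~\ref{alg} nonanticipatively generates a solution $\x:\R_{\ge0}\to\R^n$ of \eqref{eq:sys} and an accepting run over $(\x,\s)$.
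\end{theorem}

\begin{proof}
\emph{Each round extends the run.} We show this by induction, together with the claim that every completed round ends with
\begin{align}\label{eq:inv}
q=(\ell,\alpha,i)\in W,\qquad \cc\in\alpha,\qquad \x(T)\in D_\ell.
\end{align}
In the first round, $t=\tau=0$ because $q_0$ has no time edge. Consider a later round, which starts from \eqref{eq:inv}. By Fact~\ref{fact:reg}, the ray from $\cc$ passes through the regions of $p_0,p_1,\dots$, so that $\tau$ and $p$ exist. By (P2), no nominal transition is enabled at $\cc$. Hence the plan contains a time edge and $\tau>0$. If $\tau=\infty$, the plan contains a time edge at $\alpha_\infty$. Thus (E1) or (E2) supplies the control law, and on $(T,T+t)$ we have $\x\in X_\ell$ and $\s=\s^\bot$. Each $p_j$ is an endpoint of a time edge, so $\iota(\ell)$ holds on its region if that region is open. The invariant thus holds at all but finitely many instants of $(T,T+t)$, and by convexity at all of them.

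Now consider the switch in any round. If $t<\tau$, then $e$ is an event and $\x(T+t)\in X_\ell$. If $t=\tau$, then $\sigma(p)$ is the edge of $\delta$ and $\x(T+t)\in X_\delta\cap D_{\ell'}$, where $\ell'$ is the target of $\delta$. This follows from (P1) in the first round and from (E1) afterwards. In both cases $\x(T+t)\in X_\ell\cup X_{\sigma(p)}$, so the selected edge is defined. It reads $e$, and its guard holds since $\cc+t$ lies in the region of $p$. If it is $\sigma(p)$, then $t=\tau$ and the system is in $X_\delta\cap D_{\ell'}$. If it is an event edge $b$, the system is in $X_b\cap X'_b$. Either way the transition is legal and, as the edge is good, \eqref{eq:inv} holds again.

\emph{Time diverges.} Each completed round ends with a nominal transition or an event. By (P2) and admissibility, a bounded interval contains finitely many of each. Hence $T\to\infty$ or some round never ends, and we obtain a solution and a run on all of $\R_{\ge0}$. Every decision uses only the values of $\s$ observed so far, so both are nonanticipative.

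\emph{The run is accepting.} For each completed round, list the path from $p_0$ to $p$ and then the selected edge. For a round that never ends, list the whole path $p_0,p_1,\dots$. Together these form an infinite path of good edges, which by \eqref{eq:good} visits every $A_i$ infinitely often. The edges listed for a round all start in the location occupied during that round, and a completed round lists only finitely many. Each $A_i$ is therefore occupied in infinitely many rounds or in the round that never ends, and hence at arbitrarily large times.
\end{proof}

\section{Soundness of Planning and of the Satisfiability Test}
\label{sec:sound}

\subsection{Reactive Planning}

We can now solve Problem~\ref{prob}.

\begin{theorem}[{\cite[Thm.~4]{LPD}, corrected}]\label{thm:main}
Apply \textup{[C1]} and \textup{[C2]} to the region graph of $\TSTm$, and assume that $q_0\in\Win(\hat\pi)$. Then Algorithm~\ref{alg}, run with $\pi=\hat\pi$ on the edges that satisfy $X_\ell\subseteq X_a\cap X'_a$, is nonanticipative and achieves $(\x,\s)\models\theta$ for every admissible $\s$.
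\end{theorem}

\begin{proof}
The operator $\hat\pi$ uses no other edges, so keeping only these does not change it. Each of them has $X_a=X_\ell$. For time edges this is the definition, and otherwise $X_\ell$ is, by (P3), a nonempty union of cells inside the cell $X_a$. Hence $\hat\pi(H)\subseteq\pi^*(H)$ for all $H$.

The graph is executable with $D_\ell:=X_\ell$. Indeed, (E2) holds by [C2]. In the situation of (E1), property (P4) gives laws that keep the system in $X_\ell=X_\delta$ on $[0,\tilde\tau]$, from every point of $X_\ell$. Applying them repeatedly keeps it in $X_\ell\subseteq X_\delta\cap X_{\ell'}$ for any time $\tau$.

Theorem~\ref{thm:run} now gives an accepting run. It starts with the mark $y$ by [C1], and Fact~\ref{fact:tst} yields $(\x,\s)\models\theta$.
\end{proof}

Following $\sigma$ forever from any vertex of $W$ gives an ultimately periodic nominal path in $W$ that visits $\mathcal A$ infinitely often. Our paths are thus among those that the search in \cite[Sec.~5.2]{LPD} may return, both initially and after an event. Their delays, however, are chosen one at a time.

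\begin{remark}\label{rem:move}
The printed operator $\hat\pi$ is very restrictive, because it imposes $X_\ell\subseteq X_a\cap X'_a$ on nominal edges too. Every set along the run above contains $\x_0$, so the hypothesis of Theorem~\ref{thm:main} can hold only if the constant signal $\x_0$ satisfies $\theta$. Theorem~\ref{thm:run} also covers tasks that require motion. With [C1] and Fact~\ref{fact:tst}, it gives $(\x,\s)\models\theta$ on any executable subgraph with $q_0\in\Win(\pi^*)$. Executability is then a further assumption. It asks that the control laws work from the points at which their predecessors stop, and within the time that remains after an event.
\end{remark}

\subsection{Satisfiability}

The test in \cite[Sec.~3.3]{LPD} ignores the dynamics. Its transducer $TST_\phi$ is built for a formula $\phi$ without [O3]--[O5], and it satisfies Fact~\ref{fact:tst} and (P2). After splitting transitions by the value that they read, its predecessor operator is
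\begin{align*}
\pi_{\rm sat}(H):=\{q\mid{}&\text{for each }e\in E(q)\cup\{\s^\bot\}\text{, some edge $a$ from $q$ into $H$}\\
&\text{reads $e$ and has }X_a\ne\emptyset\}.
\end{align*}
According to \cite[Thm.~2]{LPD}, $\phi$ is satisfiable if $q_0\in\Win(\pi_{\rm sat})$ and some edge out of $q_0$ is marked $y$. Example~\ref{ex:false}(a) with $\mu=\emptyset$ refutes this, but [C1] repairs it.

\begin{theorem}[{\cite[Thm.~2]{LPD}, corrected}]\label{thm:sat}
Apply \textup{[C1]} to $TST_\phi$, and assume that $q_0\in\Win(\pi_{\rm sat})$. Then there is one nonanticipative map $\s\mapsto\x$ such that $(\x,\s)\models\phi$ for every admissible $\s$.
\end{theorem}

\begin{proof}
Delete the transitions with $X_\delta=\emptyset$, and fix one point in each remaining set $X_\delta$ and $X_\ell$. Then replace all of these sets by $\R^n$ and take the system $\dot\x=0$. Now (P1) holds, the graph is executable, and $\pi_{\rm sat}=\pi^*$. Theorem~\ref{thm:run} generates an accepting run nonanticipatively. Let $\x(t)$ be the point fixed for the location or transition that is active at time $t$. The run is then an accepting run of $TST_\phi$ over $(\x,\s)$ with initial mark $y$, and Fact~\ref{fact:tst} applies.
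\end{proof}

\section{Completeness and Complexity}
\label{sec:complexity}

All three theorems give sufficient conditions, and we make no claim of completeness. Operations [C1] and [C2] only remove edges. Deciding [C2] is a control design question of the same kind as building the library of laws in \cite{LPD}. It removes nothing if every $X_\ell$ can be made invariant, and deleting a time edge in case of doubt is sound.

The ranks are computed anyway in the last pass of \eqref{eq:fix}. By (P3), $\sigma(q,e,\x)$ needs to depend on $\x$ only through its cell, so $\sigma$ is a finite table that can be stored offline. Planning a round takes at most $|W|$ lookups, since a repeated vertex shows that $\tau=\infty$. The size of the region graph is unchanged.

\section{Conclusion}
\label{sec:conclusion}

The reactive planning theorem of \cite{LPD} does not hold as printed. It holds for the whole logic once the game starts with the mark $y$, waits forever only where the system can, and is played by rank. One induction over the rounds of the controller proves this, together with the corrected satisfiability test and a version for executable graphs that allows the system to move between cells.

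\end{document}
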